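# The Robin cement on non-conforming grids: the time-harmonic Maxwell case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the cement method, which glues non-matching grids through Robin conditions, for the 3D time-harmonic Maxwell equations in a lossless medium with an impedance boundary condition. The subdomains are convex polyhedra forming a geometrically conforming decomposition. Their grids are quasi-uniform of size $h$ and otherwise unrelated, and the multipliers are stabilized only where two interfaces meet. For Whitney elements and for Nédélec elements of the second family of any degree $M$, with a Robin parameter $1\lesssim\alpha\lesssim1/h$, the method is well posed for small $h$. Its stability constant is $O((\alpha h)^{-\sigma})$ for some $\sigma<1$, and the relaxed Schwarz algorithm converges. For the second family and piecewise smooth solutions the error is $O((\alpha h)^{-\sigma}h^M)$, which tends to zero for fixed $\alpha$ and is optimal for $\alpha\simeq1/h$. By contrast, with the first family of degree two and fixed $\alpha$, a simple pair of periodic grids has spurious resonances, with a stability constant of at least $c/h$.

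## 1. Introduction

The aim of this paper is to decide whether the Robin cement can be used to glue non-matching grids for Maxwell's equations. The finite element cement was introduced in [11]. Japhet, Maday and Nataf [14, 15] analyzed it for the coercive scalar operator $Id-\Delta$, up to degree 13 in 2D and for $P_1$ elements in 3D. As they point out, the same idea had been implemented independently for Maxwell's equations [16], with no analysis. It has since been much used in computational electromagnetics, and its accuracy has been tested numerically [1]. We know of no proof that the discrete Maxwell problem is solvable, or that it converges, on general non-matching grids.

We consider the problem: Find $u$ such that
$$
\operatorname{curl}(\mu^{-1}\operatorname{curl}u)-\omega^2\varepsilon u=f\ \text{ in }\Omega,\qquad (\mu^{-1}\operatorname{curl}u)\times n=i\lambda u_T\ \text{ on }\partial\Omega. \tag{1.1}
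$$
Here $\Omega\subset\mathbb R^3$ is a bounded Lipschitz polyhedron, $u_T$ is the tangential trace, $\lambda>0$, and $\varepsilon,\mu$ are real, symmetric, bounded and uniformly positive definite. The domain is decomposed into convex polyhedra $\Omega^k$, $1\le k\le K$. Two of their closures can meet only in a common vertex, edge or face. The common closed faces $\Gamma^{k,\ell}$ are the interfaces, and $\Gamma$ is their union.

Robin interface conditions go back to Lions [17] and, for Maxwell's equations, to Després, Joly and Roberts [10]. See [19] for the theory on matching grids. On non-matching grids, mortar edge elements [3, 21, 13] and interior penalty methods [7] have been analyzed for positive definite problems. The indefinite problem (1.1) also requires a discrete compactness property. This can fail: discontinuous Galerkin methods may have spurious modes on general irregular grids [5].

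For the cement, the difficulty is that a surface current orthogonal to the gradients of one grid need not be orthogonal to those of the other. Our main tool, Lemma 2, controls this coupling uniformly over all pairs of quasi-uniform triangulations, including those that almost match. It holds for Whitney elements and for the second Nédélec family. With a stabilization of the multipliers where interfaces meet, it gives well posedness for small $h$ (Theorem 2) and error estimates for piecewise smooth solutions (Theorem 3). For $\alpha\simeq1/h$ it gives convergence with no regularity assumption (Theorem 4). The choice of element matters: in a periodic slab, the stability estimate is false for the first family of degree two (Theorem 5).

## 2. Definition of the method and of the iterative solver

### 2.1. Continuous case

Scalar products are antilinear in the second argument. For fields that are in $H(\operatorname{curl})$ on each subdomain, we take the curl subdomain by subdomain and set
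$$
a(u,v)=(\mu^{-1}\operatorname{curl}u,\operatorname{curl}v)-\omega^2(\varepsilon u,v)-i\lambda(u_T,v_T)_{\partial\Omega},
$$
$$
\|v\|_*^2=\|v\|^2+\|\operatorname{curl}v\|^2+\|v_T\|_{\partial\Omega}^2 .
$$
Let $X=\{v\in H(\operatorname{curl};\Omega):v_T\in L^2(\partial\Omega)^3\}$. Smooth fields are dense in $X$ [18, Ch. 3]. Problem (1.1) reads: Find $u\in X$ with $a(u,v)=(f,v)$ for all $v\in X$. We let $\omega$ range over a compact subset of $(0,\infty)$ on which this problem is uniquely solvable for each $f\in L^2(\Omega)^3$. See [18, Ch. 4] for sufficient conditions.

For a family $q=(q_{k,\ell})$ of functions on the two sides of the interfaces, put $q^\pm=q_{k,\ell}\pm q_{\ell,k}$ on $\Gamma^{k,\ell}$, $k<\ell$. Then
$$
\langle p,q\rangle:=\sum_{k,\ell}(p_{k,\ell},q_{k,\ell})_{\Gamma^{k,\ell}}=\tfrac12(p^+,q^+)_\Gamma+\tfrac12(p^-,q^-)_\Gamma . \tag{2.1}
$$
We write $\|p\|_\Gamma^2=\langle p,p\rangle$. In such expressions a field stands for its family of tangential traces. Let $H=\mu^{-1}\operatorname{curl}u$ and $p_{k,\ell}=H\times n_k$, where $n_k$ is the outward normal of $\Omega^k$. A piecewise smooth solution satisfies $a(u,v)-\langle p,v\rangle=(f,v)$ for piecewise smooth $v$. For $\alpha>0$, the transmission conditions are equivalent to
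$$
p_{k,\ell}-i\alpha u_{k,T}=-p_{\ell,k}-i\alpha u_{\ell,T}\quad\text{on }\Gamma^{k,\ell}.
$$

### 2.2. Discrete case

Each $\Omega^k$ has its own tetrahedral grid. Every tetrahedron has diameter at most $h$ and contains a ball of radius $\tau h$. The grids need not match on the faces or on the edges of the subdomains. Until Section 4, $X_h^k\subset H(\operatorname{curl};\Omega^k)$ is one of the following:

- the Whitney space, in which case we set $M=N=1$;
- the space of the second family, made of all piecewise $P_M^3$ fields with $M\ge1$, in which case we set $N=M+1$.

Let $V_h^k$ be the Lagrange space of degree $N$, so that $\nabla V_h^k\subset X_h^k$. Implementations differ in the space chosen for the multiplier. We take the space $Y_h^{k,\ell}$ of tangential traces of $X_h^k$ on $\Gamma^{k,\ell}$. Its local polynomial space $\mathcal N$ consists of the plane rigid motions in the first case and is $P_M^2$ in the second. The product spaces are denoted by $X_h$, $V_h$ and $Y_h$. We assume that
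$$
\alpha_0\le\alpha\le\alpha_1/h \tag{2.2}
$$
for arbitrary fixed $\alpha_0,\alpha_1>0$. Constants, including those hidden in $\lesssim$ and $\simeq$, never depend on $h$, $\alpha$, $\omega$ or the relative position of the grids.

Let $\Sigma$ be the set of points that belong to two different interfaces. The multipliers are redundant along $\Sigma$. This is treated in [14] by lowering their degree, and in [20] by a corner penalty. We use a local projection penalty, in the spirit of [6]. For each vertex $x\in\Sigma$ of the grid of $\Omega^k$ on $\Gamma^{k,\ell}$, let $D_x$ be the union of the triangles of that face grid that meet the ball $B(x,Rh)$. Let $P_x$ be the $L^2(D_x)$ projection onto $\mathcal N$. Define $S:Y_h\to Y_h$ by
$$
\langle Sp,q\rangle=s(p,q):=\sum_{k,\ell}\sum_x\big(p_{k,\ell}-P_xp_{k,\ell},\,q_{k,\ell}-P_xq_{k,\ell}\big)_{D_x}.
$$
The number $R$ is a large constant, fixed in Appendix A, so that $\|S\|\lesssim1$. If the interfaces are disjoint, then $S=0$.

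With $\hat u=u_T+\frac i\alpha Sp\in Y_h$, the discrete problem is: Find $(u,p)\in X_h\times Y_h$ such that
$$
a(u,v)-\langle p,v\rangle=(f,v)\qquad\forall v\in X_h, \tag{2.3}
$$
$$
p_{k,\ell}-i\alpha\hat u_{k,\ell}=-\pi_{k,\ell}(p_{\ell,k}+i\alpha\hat u_{\ell,k})\qquad\forall k,\ell, \tag{2.4}
$$
where $\pi_{k,\ell}$ is the $L^2$ projection onto $Y_h^{k,\ell}$.

The Schwarz algorithm, relaxed as in [8] with $0<\theta<1$, is the following. Given $\eta^n\in Y_h$, solve (2.3) together with $p^n-i\alpha\hat u^n=\eta^n$. These are independent problems on the subdomains. Then set
$$
\eta^{n+1}_{k,\ell}=(1-\theta)\eta^n_{k,\ell}-\theta\,\pi_{k,\ell}(p^n_{\ell,k}+i\alpha\hat u^n_{\ell,k}).
$$

**Theorem 1.** *Suppose that (2.3)–(2.4) is uniquely solvable, which Theorem 2 shows for small $h$. Then the algorithm is well posed and $(u^n,p^n)$ converges to the solution.*

**Proof.** Take $f=0$. The imaginary part of (2.3) with $v=u$ gives
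$$
\|p+i\alpha\hat u\|_\Gamma^2=\|p-i\alpha\hat u\|_\Gamma^2-4\alpha\lambda\|u_T\|_{\partial\Omega}^2-4s(p,p).
$$
If $\eta=0$, both sides of (2.4) therefore vanish, so $(u,p)=0$. Hence the local problems, which are square systems, are well posed. The same identity shows that the iteration matrix is $(1-\theta)Id+\theta\mathcal T$ with $\|\mathcal T\|\le1$. By uniqueness, $1$ is not an eigenvalue of $\mathcal T$. The spectral radius of the iteration matrix is thus less than one. ∎

## 3. Numerical analysis

### 3.1. Well posedness

Condition (2.4) is equivalent to $(p^+,q^+)_\Gamma=i\alpha(\hat u^-,q^-)_\Gamma$ for all $q\in Y_h$. We study the more general problem
$$
a(u,v)-\langle p,v\rangle=F(v)\qquad\forall v\in X_h, \tag{3.1}
$$
$$
(p^+,q^+)_\Gamma=i\alpha(\hat u^--b,\,q^-)_\Gamma\qquad\forall q\in Y_h. \tag{3.2}
$$
Here $b$ is a tangential field in $L^2(\Gamma)$, and $F$ is an antilinear form on $X_h$, with norm $\|F\|$ dual to $\|\cdot\|_*$.

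**Theorem 2.** *For the elements of Section 2.2, there exist $h_0>0$ and $\sigma\in(0,1)$ such that, for $h\le h_0$ and under (2.2), problem (3.1)–(3.2) has a unique solution, and*
$$
\|u\|_*+h^{1/2}\|p\|_\Gamma\lesssim(\alpha h)^{-\sigma}\big(\|F\|+h^{-1/2}\|b\|_\Gamma\big). \tag{3.3}
$$

We need two lemmas, both for small $h$. The first is proven in Appendix A and the second in Section 3.2.

**Lemma 1.** *For all $p\in Y_h$,*
$$
\|p\|_\Gamma\lesssim h^{-1/2}\sup_{v\in X_h}\frac{|\langle p,v\rangle|}{\|v\|_*}+s(p,p)^{1/2}.
$$

With $\chi$ running over the nodal basis of $V_h$, define
$$
\delta(p)^2=\|p^+\|_\Gamma^2+s(p,p)+\sum_\chi|\langle p,\nabla\chi\rangle|^2 .
$$
Note that $\delta(p)\lesssim\|p\|_\Gamma$.

**Lemma 2.** *There exists $\gamma\in(0,\frac12]$ such that, for all $p\in Y_h$ and $\varphi\in V_h$, with $g=\varphi^-$,*
$$
\Big|\sum_{k<\ell}(p_{k,\ell},\nabla g)_{\Gamma^{k,\ell}}\Big|\lesssim\|p\|_\Gamma^{1-\gamma}\,\delta(p)^\gamma\,\big(\|\nabla g\|_\Gamma+h^{-1}\|g\|_\Gamma\big).
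$$

The point is that only the jump of $\varphi$ appears on the right, however large $\varphi$ itself may be.

We also use two known results.

**(R)** [9, Thm. 4.6] There are bounded linear operators $\mathcal R_1,\mathcal K:L^2\to H^1$, and an operator $\mathcal R_2$ bounded from $H^{-1}$ to $L^2$ and from $L^2$ to $H^1$, with the following property. Every $v\in L^2(\Omega)^3$ equals $\nabla\mathcal R_1v+\mathcal R_2\operatorname{Curl}v+\mathcal Kv$, where $\operatorname{Curl}$ is the distributional curl in $\Omega$.

**(C)** [2, §5] There are uniformly $L^2$-bounded projections $\Pi_k$ onto $X_h^k$ and $\Pi_k^0$ onto $V_h^k$ such that $\Pi_k\nabla=\nabla\Pi_k^0$.

**Proof of Theorem 2.** We combine a compactness argument with a regular decomposition, as is done for conforming edge elements [12]. Let $\sigma=1-\gamma/2$ and $t=\alpha h$. The system is square, so it suffices to prove (3.3). If (3.3) fails, there is a sequence of grids with $h\to0$, of parameters $\alpha$, of convergent frequencies, and of solutions such that
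$$
\|u\|_*+h^{1/2}\|p\|_\Gamma=1,\qquad D:=\|F\|+h^{-1/2}\|b\|_\Gamma=o(t^\sigma).
$$

*Step 1: dissipation.* Let $j=\hat u^--b$. By (2.1) and (3.2),
$$
2\langle p,q\rangle=(p^-+i\alpha j,\,q^-)_\Gamma\qquad\forall q\in Y_h. \tag{3.4}
$$
Taking $q=p$ in (3.2) gives $(p^-,j)_\Gamma=\frac i\alpha\|p^+\|_\Gamma^2$. Taking $q=\hat u$ in (3.4) then gives
$$
\langle p,u\rangle=i\Big(\frac\alpha2\|j\|_\Gamma^2+\frac1{2\alpha}\|p^+\|_\Gamma^2+\frac1\alpha s(p,p)\Big)+\frac12(p^-+i\alpha j,b)_\Gamma .
$$
Let $d$ be the sum of the quantity in the large parentheses and $\lambda\|u_T\|_{\partial\Omega}^2$. The imaginary part of (3.1) with $v=u$ yields $d\lesssim D(1+(td)^{1/2})$. Hence $d\lesssim D=o(t^\sigma)$. Using also the real part,
$$
\langle p,u\rangle\to0,\qquad\|u_T\|_{\partial\Omega}\to0,\qquad(\mu^{-1}\operatorname{curl}u,\operatorname{curl}u)-\omega^2(\varepsilon u,u)\to0. \tag{3.5}
$$
Since $\|Sp\|_\Gamma^2\lesssim s(p,p)\le\alpha d$, we have $\|u^-\|_\Gamma\lesssim(d/\alpha)^{1/2}+\|b\|_\Gamma\to0$, and
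$$
\kappa:=1+h^{-1/2}\|u^-\|_\Gamma\lesssim t^{-\gamma/4}\lesssim h^{-1/8}. \tag{3.6}
$$
The nodal basis satisfies $\|\nabla\sum c_\chi\chi\|_*^2\lesssim\sum|c_\chi|^2$. By (3.1), the last term in $\delta(p)^2$ is therefore bounded. Thus
$$
h^{1/2}\big(\delta(p)+\alpha\|j\|_\Gamma\big)\lesssim\rho:=h^{1/2}+(td)^{1/2}. \tag{3.7}
$$
We have $\rho\to0$ and $\rho\lesssim t^{1/2}$, so (3.6) gives $\rho^\gamma\kappa\lesssim\rho^{\gamma/2}\to0$.

*Step 2: the weak limit is zero.* Along a subsequence, $u$ and $\operatorname{curl}u$ converge weakly in $L^2$. The jumps and boundary traces tend to zero, so the limit $u_\infty$ is in $H_0(\operatorname{curl};\Omega)$. Let $v$ be smooth, with interpolant $v_h\in X_h$. Then $\|v_h^-\|_\Gamma=O(h)$, so $\langle p,v_h\rangle=O(h^{1/2})$ by (3.4) and (3.7). Passing to the limit in (3.1) gives $a(u_\infty,v)=0$. By density and uniqueness, $u_\infty=0$.

*Step 3: decomposition.* We have $\operatorname{Curl}u=\operatorname{curl}u+J$, where $|J(v)|\le\|u^-\|_\Gamma\|v\|_\Gamma$ for $v\in H_0^1(\Omega)^3$. The trace inequality $\|v\|_\Gamma^2\lesssim\|v\|\,\|v\|_{H^1}$ gives
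$$
|J(v)|\lesssim\kappa\|v\|+h\kappa\|v\|_{H^1},\qquad\|J\|_{H^{-1}}\lesssim h^{1/2}\kappa .
$$
By the Hahn–Banach theorem, $J=J_0+J_1$ with $\|J_0\|\lesssim\kappa$ and $\|J_1\|_{H^{-1}}\lesssim h\kappa$. Consequently $\|J_0\|_{H^{-1}}\lesssim h^{1/2}\kappa$. By (R),
$$
u=\nabla\phi+z+r,\qquad\phi=\mathcal R_1u,\quad z=(\mathcal R_2\operatorname{curl}u+\mathcal Ku)+\mathcal R_2J_0,\quad r=\mathcal R_2J_1,
$$
with $\|z\|_{H^1}+h^{-1}\|r\|\lesssim\kappa$.

The first part of $z$ tends weakly to zero in $H^1$, by Step 2. The second has norm $\lesssim h^{1/2}\kappa$ in $L^2(\Omega)$, and hence $\lesssim h^{1/4}\kappa$ in $L^2(\partial\Omega)$. By (3.6), $z\to0$ in both of these spaces.

On $\Omega^k$ put $w=\Pi_k(z+r)$ and $\varphi=\Pi_k^0\phi$. By (C), $u=w+\nabla\varphi$. The approximation, trace and inverse inequalities give
$$
\|w-z\|_{\Omega^k}\lesssim h\kappa,\qquad\|w-z\|_{\partial\Omega^k}\lesssim h^{1/2}\kappa .
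$$
Hence $w\to0$ in $L^2(\Omega)$ and in $L^2(\partial\Omega)$, and $\|w^-\|_\Gamma\lesssim h^{1/2}\kappa$.

Next, $\nabla(\phi-\varphi)=w-z-r$ has norm $\lesssim h\kappa$. Since $\Pi^0_k(\phi-\varphi)=0$, it follows that $\|\phi-\varphi\|_{\Omega^k}\lesssim h^2\kappa$, and then $\|\phi-\varphi\|_{\partial\Omega^k}\lesssim h^{3/2}\kappa$. The function $\phi$ has no jump, and $g=\varphi^-$ satisfies $\nabla g=u^--w^-$. Therefore
$$
\|\nabla g\|_\Gamma+h^{-1}\|g\|_\Gamma\lesssim h^{1/2}\kappa. \tag{3.8}
$$

*Step 4: conclusion.* By (3.4),
$$
\langle p,\nabla\varphi\rangle=\sum_{k<\ell}(p_{k,\ell},\nabla g)_{\Gamma^{k,\ell}}+\tfrac12(i\alpha j-p^+,\nabla g)_\Gamma .
$$
By Lemma 2, (3.7) and (3.8), this is $O(\rho^\gamma\kappa)$, which tends to zero. With (3.5) we get $\langle p,w\rangle\to0$.

Now take $v=w$ in (3.1). Since $\operatorname{curl}w=\operatorname{curl}u$, we obtain $\operatorname{curl}u\to0$. Then $\|u\|_*\to0$ by (3.5), and $h^{1/2}\|p\|_\Gamma\to0$ by Lemma 1, (3.1) and (3.7). This contradicts the normalization. ∎

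### 3.2. Analysis of the coupling between two grids

The inequality of Lemma 2 is invariant under dilations, so in this section we rescale to $h=1$. Fix $G=\Gamma^{k,\ell}$ with $k<\ell$. Let $\mathcal T$ and $\mathcal T'$ be its triangulations coming from $\Omega^k$ and $\Omega^\ell$, with scalar spaces $V$ and $V'$. Put $y=p_{k,\ell}$ and $y'=-p_{\ell,k}$. Let $I$ and $I'$ be the nodal interpolation operators, with the values at nodes in $\Sigma$ replaced by zero. For $g\in V+V'$, set
$$
\tilde g=(1-I)(1-I')g .
$$

*The operators $I$ and $I'$ are locally $L^2$-bounded on $V+V'$.* Indeed, let $x$ be a node of $\mathcal T$. The boundedly many triangles of $\mathcal T$ containing $x$ cover $G\cap B(x,c)$ for a fixed $c>0$. A triangle $T'\in\mathcal T'$ containing $x$ fills a fixed fraction of this ball. So $x$ lies in a convex cell $T\cap T'$ whose area is bounded below, and on which $g$ is a polynomial. Thus $|g(x)|\lesssim\|g\|_{T\cap T'}$. The argument for $I'$ is the same.

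Since $\tilde g=g$ on $\Sigma$, Green's formula gives
$$
(y,\nabla\tilde g)_G=\sum_AL_A+(y\cdot m,g)_{G\cap\Sigma}, \tag{3.9}
$$
where $m$ denotes outward normals within the face. The sum is over the triangles of $\mathcal T$ and its edges not contained in $\Sigma$. For a triangle, $L_A=-(\operatorname{div}y,\tilde g)_A$. For an edge, $L_A=([y\cdot m],\tilde g)_A$, where $y$ is extended by zero outside $G$.

Suppose that $\operatorname{dist}(A,G\cap\Sigma)>4$. Let $Q$ be a square of side 10 centered at a vertex of $A$, let $U=G\cap Q$, and set
$$
\delta_A^2=\|y-y'\|_U^2+\sum_\chi|(y,\nabla\chi)|^2+\sum_{\chi'}|(y',\nabla\chi')|^2 .
$$
Here $\chi$ and $\chi'$ are the nodal functions of $V$ and $V'$ whose nodes are at distance less than 2 from $A$. Note that $\sum_A\delta_A^2\lesssim\delta(p)^2$.

**Lemma 3.** *There exists $\gamma\in(0,\frac12]$ such that, for every such $A$ and all $g\in V+V'$,*
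$$
|L_A|\lesssim(\|y\|_U+\|y'\|_U)^{1-\gamma}\,\delta_A^\gamma\,\|g\|_{H^1(U)} .
$$

**Proof of Lemma 3.** *Step 1: reduction to a limit.* Place $Q$ at the origin. A *configuration* consists of an intersection $G$ of two half-planes and of two conforming families of triangles, each covering $G\cap Q$, with $A$ marked in the first. The triangles lie in $G$, meet $Q$, and have diameter at most 1 and inradius at least $\tau$. When the original mesh size is small, every actual situation is of this form.

Let $\Phi(\eta)$ be the supremum of $|L_A|$ over all configurations and all $y,y',g$ with
$$
\|y\|_U+\|y'\|_U\le1,\qquad\delta_A\le\eta,\qquad\|g\|_{H^1(U)}\le1 .
$$
The function $\Phi$ is bounded, by the local boundedness of $I$ and $I'$. There are finitely many combinatorial types. For each type, the constraints and $|L_A|$ are semi-algebraic in the vertices and the degrees of freedom. Indeed, they involve only incidences, distances, point values, and integrals of polynomials over polygons and segments. By the Tarski–Seidenberg theorem, $\Phi$ is semi-algebraic. A bounded semi-algebraic function that tends to zero at $0^+$ is $O(\eta^\gamma)$ for some $\gamma>0$ [4, §2.6]. By homogeneity, it is enough to show that $\Phi(\eta)\to0$.

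Take a sequence as above with $\delta_A\to0$. Along a subsequence the configurations converge, as do the polynomials of $y$ and $y'$ on the triangles near $A$. The functions $g$, extended with uniformly bounded norm to $H^1(\mathbb R^2)$, converge weakly in $H^1$. Hence they converge strongly in $L^2_{\rm loc}$, and their traces converge in $L^2$ on the converging edges.

The limit $g$ is in $H^1$ and is a polynomial of degree at most $N$ on each cell $T\cap T'$ of positive area. It is therefore continuous. We do not need it to belong to $V+V'$. Each node lies in a cell whose area is bounded below, so the nodal values converge too. Consequently $L_A$ converges to its value for the limit objects, for which $y=y'$ and the tests in $\delta_A$ vanish. It remains to show that this value is zero.

We shall use the following observation.

$(*)$ *If $y$ equals the same polynomial $P$ on two triangles of one grid that share an edge, then $\operatorname{div}P=0$.*

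For Whitney elements every $P\in\mathcal N$ is divergence free. For the second family, $\operatorname{div}P$ has degree at most $N-2$. We may then test with $\Lambda_1\Lambda_2\operatorname{div}P$, where $\Lambda_1,\Lambda_2$ are the piecewise linear hat functions at the ends of the edge. This gives $\int\Lambda_1\Lambda_2|\operatorname{div}P|^2=0$.

*Step 2: $A$ is a triangle.* If $A$ is contained in a triangle of $\mathcal T'$, then $g-I'g$ is a polynomial on $A$, so $\tilde g=0$ on $A$. Otherwise an edge of $\mathcal T'$ meets the interior of $A$. Both triangles adjacent to it overlap $A$, so both carry the polynomial of $A$. By $(*)$, $\operatorname{div}y=0$ on $A$.

*Step 3: $A$ is an edge.* Let $P_1,P_2$ be the polynomials on its two sides, with $P_2=0$ if $A\subset\partial G$. Let $r=(P_1-P_2)\cdot m$ on the line $\mathcal L$ containing $A$. We may assume that $r\ne0$. Then $A$ cannot meet the interior of a triangle of $\mathcal T'$, so it is covered by edges of $\mathcal T'$ lying on $\mathcal L$.

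If $A$ is contained in one of these edges, then $g-I'g$ is a polynomial on $A$. If $A$ is a union of them, then $g-I'g=0$ on $A$. In both cases $\tilde g=0$ on $A$. In the remaining case we can orient $\mathcal L$ so that $A=[x_0,x_2]$ and $\mathcal T'$ has an edge $[x_1,x_3]$, with $x_0<x_1<x_2<x_3$. We show that this is impossible.

Call a vertex $x$ of one grid *enclosed* if it is interior to an edge of the other grid that lies on $\mathcal L$ and has $P_1,P_2$ on its sides. Each triangle at $x$ overlaps a triangle adjacent to that edge. None overlaps two, since $P_1\neq P_2$. So $x$ has neighbors $x_-<x<x_+$ on $\mathcal L$ in its own grid, and the triangles at $x$ carry $P_1$ or $P_2$ according to their side. Each side lying in $G$ contains at least two of these triangles. Thus $(*)$ gives $\operatorname{div}P_1=\operatorname{div}P_2=0$. Testing with $\Lambda_xq$, we obtain
$$
\int_{x_-}^{x_+}r\,\Lambda_x\,\bar q=0\qquad\forall q\in P_{N-1}. \tag{3.10}
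$$
The vertex $x_1$ is enclosed, and therefore so is $x_2$.

For the second family, $r$ has degree at most $N-1$. Taking $q=r$ in (3.10) gives $r=0$, a contradiction.

For Whitney elements, $r$ is affine, and (3.10) says that it vanishes at $(x_-+x+x_+)/3$. Let $x'$ be the left neighbor of $x_1$ and $x''$ the right neighbor of $x_2$.

- If $x'>x_0$, then $x'$ is enclosed, and $x'$, $x_1$ give two distinct zeros of $r$.
- If $x''<x_3$, the same holds for $x_2$ and $x''$.
- Otherwise $x'+x_1+x_3<x_0+x_2+x''$, so $x_1$ and $x_2$ give distinct zeros.

In each case $r=0$, a contradiction. ∎

**Proof of Lemma 2.** We have $g-\tilde g=I'g+I(g-I'g)$. These two functions are combinations of nodal functions whose nodes lie on no other interface. Their coefficients are bounded in $\ell^2$ by $C\|g\|_G$. Writing $y=y'+p^+$ for the first one, we get
$$
|(y,\nabla(g-\tilde g))_G|\lesssim\delta(p)\|g\|_G .
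$$
In (3.9), the terms with $\operatorname{dist}(A,G\cap\Sigma)>4$ satisfy the required bound, by Lemma 3 and Hölder's inequality. It remains to treat the neighborhood of $\Sigma$.

Let $x\in G\cap\Sigma$ be a vertex of $\mathcal T$. Write $O_x$ for a quantity bounded by a constant times the contribution to $\delta(p)$ of a ball of fixed radius around $x$. Thus $\sum_xO_x^2\lesssim\delta(p)^2$. On $D_x$ we have $y=P_xy+O_x$, so the jumps of $y$ across interior edges are $O_x$. Testing with functions supported in a disc of $D_x$, and using property (P) of Appendix A, we find $\operatorname{div}P_xy=O_x$.

For an edge $e$ of $\Omega^k$, let $\nu_k$ be the sum of $p_{k,\ell'}\cdot m$ over the one or two interfaces of $\Omega^k$ that contain $e$. Let $e$ be a side of $G$, and suppose either that $x\in e\subset\Sigma$, or that $e\not\subset\Sigma$ and $\operatorname{dist}(x,e)\le6$. On each interface involved, $p$ is a polynomial near $x$ up to $O_x$, and the divergence of this polynomial is $O_x$. Test with functions of $V_h^k$ whose nonzero nodal values lie on a segment of $e$. By Green's formula and (P), $\nu_k=O_x$ near $x$. If $e\not\subset\Sigma$, this says that $y\cdot m=O_x$ on $e$. Hence the remaining terms $L_A$ have a sum bounded by $C\delta(p)\|g\|_{H^1(G)}$.

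Finally, consider an edge $e\subset\Sigma$. On $e$ we have $p^+\cdot m=O_x$, because $p^+$ is small in $L^2$ and both of its summands are polynomials near $x$ up to $O_x$. Choose a subdomain $\Omega^{k_0}$ having $e$ as an edge, and put $\zeta_k=\varphi_k-\varphi_{k_0}$ on $e$. The subdomains around $e$ are linked by interfaces containing $e$, so $\zeta_k$ is a signed sum of traces of $g$. The last terms of (3.9) add up along $e$ to
$$
\sum_{k<\ell}(p_{k,\ell}\cdot m,\zeta_k-\zeta_\ell)_e=\sum_k(\nu_k,\zeta_k)_e-\sum_{k<\ell}(p^+\cdot m,\zeta_\ell)_e .
$$
This is bounded by $C\delta(p)(\|\nabla g\|_\Gamma+\|g\|_\Gamma)$. Since $\delta(p)\lesssim\|p\|_\Gamma^{1-\gamma}\delta(p)^\gamma$, the lemma follows. ∎

### 3.3. Error estimates

Let $u$ now be the solution of (1.1), with $H$ and $p$ as in Section 2.1. Let $(u_h,p_h)$ solve (2.3)–(2.4), under the hypotheses of Theorem 2.

**Theorem 3.** *Assume that $u$ and $H$ belong to $H^{M+1}(\Omega^k)^3$ for each $k$. Let $\beta=M$ for the second family and $\beta=\frac12$ for Whitney elements. Then*
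$$
\|u-u_h\|_*+h^{1/2}\|p-p_h\|_\Gamma\lesssim(\alpha h)^{-\sigma}h^\beta\sum_k\big(\|u\|_{H^{M+1}(\Omega^k)}+\|H\|_{H^{M+1}(\Omega^k)}\big).
$$

**Theorem 4.** *If $\omega$ is fixed and $\alpha\simeq1/h$, then $\|u-u_h\|_*\to0$ for every $f\in L^2(\Omega)^3$, with no regularity assumption.*

**Proof of Theorem 3.** Let $\tilde u\in X_h$ be the interpolant of $u$, let $\tilde p_{k,\ell}=\pi_{k,\ell}p_{k,\ell}$, and let $\zeta=\tilde p-p$. We have $p^+=0$, and $\langle\zeta,q\rangle=0$ for $q\in Y_h$. So (2.1) gives $(\tilde p^+,q^+)_\Gamma=-(\zeta^-,q^-)_\Gamma$. Therefore $(\tilde u-u_h,\tilde p-p_h)$ solves (3.1)–(3.2) with
$$
F(v)=a(\tilde u-u,v),\qquad b=(\tilde u-u)^-+\tfrac i\alpha(S\tilde p-\zeta)^- .
$$
We omit the norms of $u$ and $H$. Standard approximation results give $\|\tilde u-u\|_*\lesssim h^M$ and
$$
\|(\tilde u-u)_T\|_\Gamma+\|\zeta\|_\Gamma+s(p,p)^{1/2}\lesssim h^{\beta+1/2}.
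$$
Also $\|S\tilde p\|_\Gamma\lesssim s(p,p)^{1/2}+\|\zeta\|_\Gamma$. Hence $\|F\|+h^{-1/2}\|b\|_\Gamma\lesssim h^\beta$, and Theorem 2 concludes. ∎

**Proof of Theorem 4.** By (1.1), both $u$ and $H$ belong to $X$. Approximate them in $X$ by smooth fields $u'$ and $H'$, and set
$$
F'(v)=a(u',v)-\langle H'\times n,v\rangle=a(u',v)-(H',\operatorname{curl}v)+(\operatorname{curl}H',v)+(H'\times n,v_T)_{\partial\Omega}.
$$
With $u,H$ in place of $u',H'$, the last expression equals $(f,v)$. Let $u_h'$ be the discrete solution with data $F'$ and $b=0$. Theorem 2 gives $\|u_h-u_h'\|_*\lesssim\|u-u'\|_*+\|H-H'\|_*$. The proof of Theorem 3 gives $\|u'-u_h'\|_*\to0$. The result follows. ∎

**Remark 1.** For the second family, the order is $M-\sigma>M-1$ when $\alpha$ is fixed, for instance at the physical impedance. The optimal order $M$ is reached for $\alpha\simeq1/h$, the same scaling as in the scalar case [14]. For Whitney elements, Theorem 3 gives convergence whenever $\alpha\gtrsim h^{-1/2}$, which is the scaling of the optimized parameter in [14].

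**Remark 2.** If patches $D_x$ are placed at all vertices of the interfaces, the argument used near $\Sigma$ covers every term of (3.9), and Lemma 3 is not needed. For this modified method, Theorems 1–4 also hold for the first family of any degree $M$, with $N=M$ and $\beta=M-\frac12$.

## 4. Spurious resonances for the first family of degree two

For the first family of degree two, $N=2$ and $\operatorname{div}P$ can have degree $N-1$. The proof of $(*)$ breaks down, and so does stability.

Let $\Omega=(\mathbb R/2\mathbb Z)\times(\mathbb R/3\mathbb Z)\times(-1,1)$, with the single interface $x_3=0$. Thus $S=0$. Take $\varepsilon=\mu=1$ and fix $\alpha,\lambda>0$. For $h=1/n$ with $n$ even, cut one half of $\Omega$ into boxes of size $2h\times3h\times h$. Split each box in the same way into six tetrahedra around a main diagonal. Mesh the other half with the image of this grid under $(x_1,x_2,x_3)\mapsto(x_1,-x_2,-x_3)$. The two interface grids consist of the same rectangles, cut along opposite diagonals.

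**Theorem 5.** *On these grids, use Nédélec elements of the first family of degree two. For all large even $n$ there are a frequency $\omega_h$, lying in a fixed compact subset of $(0,\infty)$, and a solution of (3.1)–(3.2) with $b=0$, $u\ne0$ and*
$$
\|F\|\lesssim h\|u\|_* .
$$
*In particular, (3.3) fails for every $\sigma<1$.*

We use fields that change sign under a shift by one box in $x_1$, and are multiplied by $e^{2\pi ih}$ under a shift by one box in $x_2$. Distinct Bloch classes are orthogonal for all the forms involved. So it suffices to use test functions of this class and to integrate over one column of boxes.

Dilate by $1/h$ and multiply $p$ by $h$. Then $\omega,\lambda,\alpha$ become $h\omega,h\lambda,h\alpha$, and
$$
\|v\|_*^2=\|\operatorname{curl}v\|^2+h^2\|v\|^2+h\|v_T\|^2_{\partial\Omega}.
$$
The ratio $\|F\|/\|u\|_*$ is unchanged.

For $k=1,2$, let $V_k$ and $Y_k$ be the scalar and tangential trace spaces in this class. Let $Z_k$ be the orthogonal complement of $\nabla V_k$ in $Y_k$. The gradient is injective on $V_k$, because of the change of sign. As spaces of functions on one rectangle, $V_k$ and $Z_k$ thus have fixed dimension and depend smoothly on $h$, up to $h=0$. We identify them for different $h$ through smooth bases, and write $|\cdot|$ for a fixed norm. The next lemma is proven in Appendix B.

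**Lemma 4.** *In each half column the following hold, uniformly for small $h$.*

1. *Every discrete field can be written $v=\nabla\Phi'+v_0$, with $\Phi'$ discrete and $\|v_0\|\lesssim\|\operatorname{curl}v\|$.*
2. *The discrete extension $\Phi$ of $\varphi\in V_k$ that minimizes $\|\nabla\Phi\|$ satisfies $\|\nabla\Phi\|\simeq|\varphi|$.*
3. *For $\psi\in Z_k$ there is a discrete field $w$, linear in $\psi$, with $(\operatorname{curl}w,\operatorname{curl}v)=(\psi,v_T)_\Gamma$ for all discrete $v$, and $\|w\|\lesssim\|\operatorname{curl}w\|\simeq|\psi|$.*

*The traces of $\nabla\Phi$ and $w$ on $\partial\Omega$ are $O(e^{-c/h}|\varphi|)$ and $O(e^{-c/h}|\psi|)$.*

**Proof of Theorem 5.** *Step 1: the volume equation.* Let $\xi=(\varphi,\psi)\in(V_1\times V_2)\times(Z_1\times Z_2)$, with $\xi$ and $\omega$ bounded. On each side take $\Phi$ and $w$ from Lemma 4. Define $\chi\in V_k$ by $(\nabla\chi,\nabla\Phi')_\Gamma=-(\nabla\Phi,\nabla\Phi')$ for all discrete $\Phi'$. This is possible because the right side depends only on the trace of $\Phi'$. Set
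$$
u=\nabla\Phi+hw,\qquad p=h\psi+h^2\omega^2\nabla\chi .
$$
For $v=\nabla\Phi'+v_0$ we find, up to an exponentially small boundary term,
$$
a(u,v)-\langle p,v\rangle=-h^2\omega^2\big((\nabla\Phi,v_0)+\langle\nabla\chi,v_0\rangle\big)-h^3\omega^2(w,v)=O(h^2)\|v\|_* . \tag{4.1}
$$

*Step 2: the Robin conditions.* Write the test function in (3.2) as $q=\nabla\varphi'+\psi'$, and let $\xi'=(\varphi',\psi')$. The residual of (3.2) is $h\mathcal B(\xi,\xi')$, where
$$
\mathcal B(\xi,\xi')=(\psi^++h\omega^2\nabla\chi^+,q^+)_\Gamma-i\alpha(\nabla\varphi^-+hw^-,q^-)_\Gamma=\mathcal B_0(\xi,\xi')+O(h).
$$
Here $\mathcal B_0=(\psi^+,q^+)_\Gamma-i\alpha(\nabla\varphi^-,q^-)_\Gamma$ is taken on the spaces with $h=0$. By (2.1) and the definition of $Z_k$, for every $h$, $\varphi$ and $\psi$,
$$
(\psi^+,\nabla\varphi^+)_\Gamma=-(\psi^-,\nabla\varphi^-)_\Gamma . \tag{4.2}
$$

At $h=0$, let $V_0=\{\varphi:\varphi^-=0\}$ and $Z_0=\{\psi:\psi^+=0\}$. Suppose that $\mathcal B_0(\xi,\cdot)=0$. Testing with $q=\psi$ and $q=\nabla\varphi$, and using (4.2), gives $\|\psi^+\|^2+\alpha^2\|\nabla\varphi^-\|^2=0$. So the kernel of $\mathcal B_0$ in its first argument is $V_0\times Z_0$. By (4.2), this space is also contained in the kernel in the second argument. By dimension, it is equal to that kernel.

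For small $h$ and $(\varphi,\psi)\in V_0\times Z_0$, we have $\varphi^-=O(h)$ and $\psi^+=O(h)$. Define matrices $\mathsf A$ on $V_0$, $\mathsf B$ on $Z_0$ and $\mathsf C:V_0\to Z_0$ by
$$
(\mathsf A\varphi,\varphi')=(\nabla\Phi,\nabla\Phi'),\qquad(\mathsf B\psi,\psi')=(\operatorname{curl}w,\operatorname{curl}w'),
$$
$$
(\nabla\varphi^-,\psi^-)_\Gamma=2h(\mathsf C\varphi,\psi)+O(h^2).
$$
The matrix $\mathsf C$ does not depend on $h$. By Lemma 4, $\mathsf A$ and $\mathsf B$ are uniformly bounded and uniformly positive definite. For $\xi,\xi'\in V_0\times Z_0$, relations (2.1) and (4.2) give
$$
\mathcal B(\xi,\xi')=-2h(\mathsf C^*\psi+\omega^2\mathsf A\varphi,\varphi')-2i\alpha h(\mathsf C\varphi+\mathsf B\psi,\psi')+O(h^2). \tag{4.3}
$$

We show in Step 3 that $\mathsf C\ne0$. The largest eigenvalue $\omega_h^2$ of $\mathsf C^*\mathsf B^{-1}\mathsf C\varphi=\omega^2\mathsf A\varphi$ then satisfies $\omega_h\simeq1$. Take a unit eigenvector $\varphi$ and $\psi=-\mathsf B^{-1}\mathsf C\varphi$, so that $|\psi|\simeq1$. The functional $\mathcal B(\xi,\cdot)$ is $O(h)$, and by (4.3) it is $O(h^2)$ on $V_0\times Z_0$. Solving a system with matrix $\mathcal B_0$, we can therefore change $\xi$ by $O(h)$ so that $\mathcal B(\xi,\cdot)=O(h^2)$.

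The two conditions (2.4) now have residuals $r_k=O(h^3)$. Add $-r_k/2$ to $p_k$. Add $r_k/(2ih\alpha)=O(h^2)$ to the trace of $u_k$, leaving its other degrees of freedom unchanged. This does not change $p_k+ih\alpha u_{k,T}$, and it makes (2.4) exact. The bound in (4.1) is preserved. Thus $\|F\|\lesssim h^2$, while $\|u\|_*\ge\|\operatorname{curl}u\|\gtrsim h$.

*Step 3: $\mathsf C\neq0$.* Map a rectangle onto $[-1,1]^2$, with coordinates $(x,y)$, so that grid 1 has the diagonal $y=x$. Write tangential fields as one-forms. Since the sides are in the ratio $2:3$, the scalar product is $\iint(\frac32\psi_x\bar\psi'_x+\frac23\psi_y\bar\psi'_y)$. Consider, at $h=0$,
$$
\psi^0=(\tfrac13-y^2)\,dx+xy\,dy .
$$
This form is in the local space of the first family of degree two. Extended antiperiodically in $x$ and periodically in $y$, it is tangentially continuous. So it belongs to $Y_1\cap Y_2$.

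A basis of $V_1$ consists of $x$, $1-x^2$, and two functions $b_1$ and $c_1$. On $y<x$ these are $b_1=(1+y)(1-x)$ and $c_1=(1+y)(x-y)$. They are respectively even and odd under $(x,y)\mapsto(-x,-y)$.

The form $\psi^0$ is orthogonal to $\nabla(1-x^2)$ and $\nabla b_1$ by parity. It is orthogonal to $\nabla x$ because $\int_{-1}^1(\frac13-y^2)\,dy=0$. Finally, Green's formula gives
$$
\tfrac12(\psi^0,\nabla c_1)=\frac32\int_{-1}^1(\tfrac13-y^2)(1-y^2)\,dy-\frac23\iint_{y<x}x\,c_1=\frac32\cdot\frac8{45}-\frac23\cdot\frac25=0 .
$$
Hence $\psi^0\in Z_1$. The reflection $y\mapsto-y$ preserves $\psi^0$ and exchanges the grids. Therefore $\psi=(\psi^0,-\psi^0)\in Z_0$.

Let $\varphi_k$ be the interpolant of $(1-x^2)e^{i\pi hy}$ on grid $k$, which we may include in the smooth basis of $V_k$. Then $\varphi\in V_0$. Put $b_2(x,y)=b_1(x,-y)$. The interpolants of $x^2y$ on the two grids are $x^2y+xb_1$ and $x^2y-xb_2$. Hence
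$$
\varphi^-=-i\pi h\,x(b_1+b_2)+O(h^2).
$$
The functions $b_k$ are positive inside the square and vanish on its boundary. Integrating by parts,
$$
(\mathsf C\varphi,\psi)=\frac{2\pi i}3\iint x^2(b_1+b_2)\ne0 .\qquad∎
$$

### 4.1. Conclusions

With Whitney or second family elements, the cement stabilized along $\Sigma$ is well posed on all sufficiently fine quasi-uniform grids, and it is uniformly stable for $\alpha\simeq1/h$. With the first family of degree two and fixed $\alpha$, an interface can carry an almost undamped wave that has no continuous counterpart.

Two questions are not settled here. The proof does not give the best exponent $\sigma$. For Whitney elements with fixed $\alpha$, it gives well posedness but not convergence.

## Appendix A. Inf-sup condition

For small $h$, the set $\Gamma^{k,\ell}\cap B(x,Rh/2)$ contains a disc of diameter $c_0Rh$, where $c_0\in(0,\frac14]$ depends only on the angles of the faces. We fix $R\ge30$ so large that the following holds.

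**(P)** *Let $B$ be a disc in an interface, or a segment in one of its sides, of diameter $c_0Rh$. The $L^2(B)$ norm of a polynomial $q$ of degree at most $N$ is bounded by $C\sup|(q,v)_B|/\|v\|_B$. The supremum is over the finite element traces $v$ supported in $B$. They are scalar, or tangential if $B$ is a disc and $q$ is a vector.*

To see this, let $\zeta\ge0$ be a smooth bump function scaled to the middle half of $B$. The interpolant of $\zeta q$ differs from $\zeta q$ by at most $CR^{-1}\max_B|q|$. For large $R$ it is supported in $B$, and its scalar product with $q$ has modulus at least $c\|q\|_B^2$.

**Proof of Lemma 1.** On each side of each interface, write $p=p_0+\sum_xp_x$. Here $p_0$ has zero degrees of freedom on the grid edges contained in $\Sigma$. Each such edge is assigned to one of its ends $x$, and $p_x$ collects the corresponding basis functions. Then $\sum\|p_x\|^2\lesssim\|p\|_\Gamma^2$.

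By (P) and duality, there is a tangential trace $z_x$, supported inside a disc of $D_x$, that has the same moments against $\mathcal N$ as $p_x$ and satisfies $\|z_x\|\lesssim\|p_x\|$. The family $p_0+\sum z_x$ has zero degrees of freedom on $\Sigma$. It is therefore the trace of a field $v\in X_h$ whose other degrees of freedom vanish, and $\|v\|_*\lesssim h^{-1/2}\|p\|_\Gamma$. Moreover,
$$
\big|\,\|p\|_\Gamma^2-\langle p,v\rangle\big|=\Big|\sum(p-P_xp,\,p_x-z_x)_{D_x}\Big|\lesssim s(p,p)^{1/2}\|p\|_\Gamma ,
$$
which proves the lemma. ∎

## Appendix B. Decay away from the interface

**Proof of Lemma 4.** Number the boxes $L_1,\dots,L_n$ of a half column, starting from the interface. In one layer, a curl-free field of our Bloch class has a unique potential that changes sign under the shift in $x_1$. By uniqueness, this potential belongs to the class.

The spaces on one box have fixed dimension and depend continuously on the Bloch parameter. Hence, uniformly for small $h$, we have $\|\Phi\|\lesssim\|\nabla\Phi\|$ on each box and on each horizontal face. Likewise, each $v$ has local potentials $\Phi_j$, linear in $v$, with
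$$
\|v-\nabla\Phi_j\|_{L_j}\lesssim\|\operatorname{curl}v\|_{L_j}.
$$
On the face between $L_j$ and $L_{j+1}$, the difference $\Phi_j-\Phi_{j+1}$ is therefore bounded by $C\|\operatorname{curl}v\|_{L_j\cup L_{j+1}}$. Let $\Phi'$ take the nodal values of $\Phi_j$ in $L_j$, and those of $\Phi_{j+1}$ on that face. With $L_{n+1}=\emptyset$, we obtain
$$
\|v-\nabla\Phi'\|_{L_j}\lesssim\|\operatorname{curl}v\|_{L_j\cup L_{j+1}}. \tag{B.1}
$$
This proves statement 1.

Since $\psi$ annihilates gradients, statement 1 gives $|(\psi,v_T)_\Gamma|\lesssim|\psi|\,\|\operatorname{curl}v\|$. So $w$ exists, with $\|\operatorname{curl}w\|\lesssim|\psi|$, and we subtract from it the gradient given by (B.1). The remaining norm equivalences in statements 2 and 3 follow from the trace inequality on $L_1$ and from extending traces by zero degrees of freedom.

For the decay, test the equation of $\Phi$ with the function obtained from $\Phi$ by setting to zero its nodal values up to and including the face of $L_j$ nearest to the interface. Test the equation of $w$ with the same truncation of $w-\nabla\Phi_j$, where the local potential $\Phi_j$ of $w$ is extended by zero nodal values. In both cases we get $\sum_{i>j}E_i\le CE_j$, with $E_i=\|\nabla\Phi\|_{L_i}^2$ or $E_i=\|\operatorname{curl}w\|_{L_i}^2$. The tails $\sum_{i\ge j}E_i$ therefore decay geometrically. Together with (B.1), this gives the bounds on $\partial\Omega$. ∎
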